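# 2-Commodity Integer Network Augmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose an undirected network with integer edge capacities is already in place, and two symmetric integer matrices $R$ and $S$ give the flow requirements of two commodities. We wish to add integer capacity of least total amount, between any pairs of nodes, so that any one requirement of $R$ and any one of $S$ can be routed together. Flows may be fractional. We show that the problem is at least as hard to approximate as vertex cover, and we give a polynomial algorithm that approximates it within an absolute constant factor. The algorithm extends to area-to-area edge-connectivity augmentation with areas of any fixed maximum size, where it replaces the known logarithmic factor by a constant. Both the constant and the exponent of the running time are very large. With unequal costs per unit of added capacity, no constant factor is attainable unless P = NP.

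*Key words:* 2-Commodity Flow, Network Augmentation, Approximation Algorithm, Packing and Covering

## 1. Introduction

Gomory and Hu [6] showed how to build a network of least total capacity that meets the entries of a requirement matrix one at a time. The version with integer capacities is solved in [21]. Kabadi, Chandrasekaran and Nair [12] introduced the integer problem with two matrices, in which one entry of each must be met simultaneously, and presented an algorithm with additive error at most 3. A related model with one matrix is studied in [9].

All these designs start from an empty network. For one commodity this is inessential. Frank [5] showed that an arbitrary existing network can be augmented optimally in polynomial time. Apart from some exceptional components, the optimum is half the largest total deficiency of a family of disjoint node sets, rounded up.

We ask how much of this survives for two commodities. The *2-commodity integer network augmentation problem* (2-INAP) is the following.

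> We are given an undirected network $G=[N,E,c]$ on $n$ nodes with non-negative integer capacities, and symmetric, non-negative, integer matrices $R=(r_{ij})$ and $S=(s_{ij})$ with zero diagonals. Choose an integer $x(e)\ge0$ for every pair $e$ of distinct nodes so that (i) under capacities $c+x$, for all $i\ne j$ and $u\neq v$, flows of value $r_{ij}$ from $i$ to $j$ and of value $s_{uv}$ from $u$ to $v$ can be routed together; and (ii) $\sum_e x(e)$ is least.

As in [12], the flows need not be integral. The case $c=0$ is the problem of [12].

We have found no earlier study of 2-INAP. The closest work is that of Ishii and Makino [11] on *area-to-area augmentation*. The input there is a network and a list of demands $(A_i,B_i,\rho_i)$, where the *areas* $A_i$ and $B_i$ are disjoint, non-empty node sets. Every cut separating $A_i$ from $B_i$ must be raised to capacity at least $\rho_i$. They obtain an approximation factor logarithmic in the number of demands, and show that this order is best possible in general unless P = NP.

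We write $k$-AAP for the undirected case with integer demands in which each area has at most $k$ nodes. As shown below, 2-INAP is a special case of 2-AAP, so [11] gives it the factor $O(\log n)$. Our main result, Theorem 11, gives a constant factor for every fixed $k$. It also shows that Frank's lower bound, and hence the continuous optimum, is within a constant factor of the integer optimum.

Section 2 collects facts about cuts, and Section 3 discusses the lower bound. In Section 4 we show that a guarantee like that of [12] is impossible unless P = NP, and that equal costs are essential. Section 5 proves the structural theorem on which the algorithms rest. Section 6 treats the sets whose deficiency exceeds a given threshold, and Section 7 treats the general case.

## 2. Cuts and Extreme Sets

Let $d(X)$ be the capacity of the cut $(X,N-X)$ in $G$, and let $d(X,Y)$ be the capacity between disjoint sets $X$ and $Y$. For a vector $w$ on $N$, put $w(X)=\sum_{v\in X}w(v)$.

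Consider an instance of $k$-AAP. We may assume that $(B_i,A_i,\rho_i)$ is listed whenever $(A_i,B_i,\rho_i)$ is. Let $\rho(X)$ be the largest $\rho_i$ with $A_i\subseteq X\subseteq N-B_i$, or 0 if there is none. The *deficiency* of $X$ is
$$p(X)=\rho(X)-d(X).$$
Then $p(X)=p(N-X)$, and $x$ is feasible exactly when it adds at least $p(X)$ to every cut $(X,N-X)$. Put $\Delta=\max_X p(X)$. We assume $\Delta\ge1$, since otherwise $x=0$ is optimal.

By Hu's theorem [10], two demands can be routed together in an undirected network if and only if each cut has capacity at least the total demand it separates. So 2-INAP is the instance of 2-AAP with the demands $(\{i,u\},\{j,v\},r_{ij}+s_{uv})$ for all $\{i,u\}\cap\{j,v\}=\varnothing$. For $\varnothing\ne X\ne N$ this gives
$$\rho(X)=\max\{r_{ij}:i\in X,\ j\notin X\}+\max\{s_{uv}:u\in X,\ v\notin X\}.$$

A *residual function* is a function $g(X)=p(X)-w(X)-t$, where the vector $w$ and the number $t$ are non-negative and rational. A set $X$ is *$g$-extreme* if $g(X)>0$ and $g(U)<g(X)$ for all $U\subsetneq X$. This adapts the extreme sets of Watanabe and Nakamura [22].

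For a $p$-extreme set $X$, take the first demand $i$ that attains $\rho(X)$ and put $T(X)=A_i$. We call the nodes of $T(X)$ the *terminals* of $X$. There are at most $k$ of them.

**Lemma 1** *Let $g$ be a residual function.*

*(i) Every set $X$ with $g(X)>0$ contains a $g$-extreme set $Y$ with $g(Y)\ge g(X)$. Every $g$-extreme set is $p$-extreme.*

*(ii) If $X$ is $p$-extreme and $T(X)\subseteq U\subsetneq X$, then $d(U)\ge d(X)+1$.*

*(iii) If two $p$-extreme sets intersect, then one of them contains a terminal of the other.*

**Proof.** (i) Take for $Y$ a minimal maximizer of $g$ among the subsets of $X$. The second assertion holds because $w\ge 0$ and $t\geq 0$.

(ii) We have $\rho(U)\ge\rho(X)$ and $p(U)<p(X)$, and all these values are integers.

(iii) Otherwise (ii) gives $d(X-Y)>d(X)$ and $d(Y-X)>d(Y)$. This contradicts the standard inequality $d(X-Y)+d(Y-X)\le d(X)+d(Y)$. ■

For each demand, one minimum cut computation minimizes $d(X)+w(X)$ over $A_i\subseteq X\subseteq N-B_i$. We can therefore decide in polynomial time whether $g$ takes a positive value. If it does, we can find a maximizer of least cardinality, and this set is $g$-extreme.

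## 3. A Lower Bound for the Optimal Objective Function Value

Let $OPT$ be the optimal value, and let $OPT_c$ be the optimal value when $x$ may be real. Put
$$LB=\tfrac12\max\Big\{\sum_{X\in\mathcal P}p(X):\ \mathcal P\text{ is a family of disjoint subsets of }N\Big\}.$$
An edge leaves at most two members of $\mathcal P$, so $LB\le OPT_c\le OPT$. For a residual function $g$, define
$$L(g)=\min\{\mu(N):\ \mu\ge0,\ \ \mu(X)\ge g(X)\ \ \forall X\subseteq N\}.$$
By Lemma 1(i), only the constraints of $g$-extreme sets are needed.

The next lemma applies the fractional local ratio method of Bar-Yehuda et al. [3].

**Lemma 2** *In polynomial time one can find an optimal vector $\mu$ for $L(g)$ and a family $\mathcal P$ of disjoint $g$-extreme sets such that $\mu(X)=g(X)$ for all $X\in\mathcal P$ and*
$$\sum_{X\in\mathcal P}g(X)\ge \frac{L(g)}{2k}.$$

**Proof.** We separate by maximizing $g-\mu$, and the violated sets found in this way are $g$-extreme. The ellipsoid method [7] thus gives an optimal $\mu$ and an optimal dual solution $y$ whose support $\mathcal S$ consists of polynomially many $g$-extreme sets. We have $\sum y_Xg(X)=L(g)$, and $\sum_{X\ni v}y_X\le1$ for each node $v$. By complementary slackness, $\mu(X)=g(X)$ on $\mathcal S$.

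Let $\varnothing\neq\mathcal H\subseteq\mathcal S$. For $X\in\mathcal H$, let $\Gamma(X)$ consist of the members of $\mathcal H$ that meet $X$, including $X$ itself. By Lemma 1(iii),
$$\sum_{X\in\mathcal H}y_X\,y(\Gamma(X))\le2\sum_{X\in\mathcal H}y_X\sum_{v\in T(X)}\ \sum_{Y\ni v}y_Y\le2k\,y(\mathcal H).$$
Hence some $X\in\mathcal H$ has $y(\Gamma(X))\le2k$.

For arbitrary weights $h$ on $\mathcal S$, we construct a disjoint family of members of positive weight whose total weight is at least $\frac1{2k}\sum y_Y\max\{h(Y),0\}$. Let $\mathcal H$ consist of the members of positive weight. If it is empty, take the empty family. Otherwise choose $X$ as above, subtract $h(X)$ from the weights of all members of $\Gamma(X)$, and apply the construction recursively. Add $X$ to the resulting family if it meets none of its members.

The final family contains a member of $\Gamma(X)$. Restoring the weights therefore raises its weight by at least $h(X)$, while $\sum y_Y\max\{h(Y),0\}$ rises by at most $2k\,h(X)$. This proves the bound by induction on $|\mathcal H|$. Now take $h=g$. ■

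Taking $g=p$ gives the following.

**Corollary 3** $L(p)\le4k\cdot LB$.

## 4. Hardness of the 2-INAP Problem

**Theorem 4** *From a simple graph $H$ one can construct, in polynomial time, an instance of 2-INAP whose optimal value is the vertex cover number of $H$. Every feasible solution yields a vertex cover of size at most its value. All requirements in the instance have a common end node.*

**Proof.** We may assume that $H$ has no isolated vertices. Let $H'$ consist of two disjoint copies of $H$. Partition its edges greedily into matchings $M_1,M_2,\dots$.

The network has a node $z$, and a node $(v,e)$ for each vertex $v$ of $H'$ and each edge $e$ at $v$. If $e\in M_j$, this node has *level* $j$. The nodes belonging to $v$ have distinct levels. The *parent* of one of them is the next higher one, or $z$ if there is none. Join every node of level $j$ to its parent with capacity $2\cdot5^j$.

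For each $e=uv\in M_j$, join $(u,e)$ and $(v,e)$ by a *cross edge* of capacity $5^j$. Let $X_e$ consist of the nodes of level at most $j$ that belong to $u$ or $v$. Then
$$4\cdot5^j\le d(X_e)\le4\cdot5^j+2\sum_{1\le i<j}5^i .$$
With the ends of $e$ in an arbitrary fixed order, set
$$r_{(u,e),z}=2\cdot5^j,\qquad s_{(v,e),z}=d(X_e)+1-2\cdot5^j .$$
Apart from symmetric entries, all other requirements are zero. Each node of level $j$ thus has a requirement for exactly one commodity, and it lies in $[2\cdot5^j,\frac52\cdot5^j]$.

We claim that $p(X_e)=1$, and that $p(X)\le0$ for every other set $X$ avoiding $z$. Let $X\neq\varnothing$ avoid $z$, and let $j$ be the highest level in $X$.

*Case (i): $X$ has exactly one node of level $j$.* Then $d(X)\ge3\cdot5^j=\frac52(5^j+5^{j-1})\ge\rho(X)$.

*Case (ii): $X$ has at least three nodes of level $j$, or exactly two that are not joined by a cross edge.* Then $d(X)\ge6\cdot5^j>\rho(X)$.

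*Case (iii): the nodes of level $j$ in $X$ are the two nodes of an edge $e$.* Then $\rho(X)=d(X_e)+1$, so it suffices to show that $d(X)>d(X_e)$ when $X\ne X_e$. Let $i<j$ be the highest level at which the two sets differ. Give each network edge the level of its lower end, regarding $z$ as highest. Edges of level above $i$ contribute equally to the two cuts.

The edges of level $i$ form groups of three, one group for each member of $M_i$. Every node of level below $j$ is on the same side of $X_e$ as its parent. Hence each group contributes at most $5^i$ to $d(X_e)$. It contributes the same amount to $d(X)$ if the two sets agree on its two nodes of level $i$, and at least $2\cdot5^i$ otherwise. The latter happens for some group. The edges of level below $i$ contribute at most $2\sum_{1\le h<i}5^h<5^i$ to $d(X_e)$. This proves the claim.

Given a vertex cover of $H$, add for each of its vertices one unit of capacity between the lowest nodes of the two copies of that vertex. This raises the cut of every $X_e$, and so is feasible.

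Conversely, the added edges of a solution of value $q$ have at most $2q$ end nodes, and these meet every $X_e$. The vertices to which they belong cover $H'$. One of the two copies of $H$ is therefore covered by at most $q$ vertices. ■

For cubic $H$, all numbers in the construction are bounded by an absolute constant. So 2-INAP is APX-hard even with bounded data [1], and a constant additive error is impossible unless P = NP. Factors below 2 are hard for vertex cover under the Unique Games Conjecture [13], and a recent preprint [18] announces that they are NP-hard. Such results transfer to 2-INAP.

If $H$ is complete on $h$ vertices, then $OPT=h-1$. Adding half a unit for every vertex shows that $OPT_c\le h/2$. Thus $OPT/OPT_c$ admits no upper bound smaller than 2.

**Theorem 5** *Suppose each pair of nodes has its own cost per unit of added capacity. Then 2-INAP is at least as hard to approximate as set cover, even when $R$ has only one positive requirement.*

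**Proof.** Given a set cover instance, create nodes $y$ and $z$, a node for each (non-empty) set $\sigma$, and a node for each element $e$. Join $y$ to $\sigma$ with capacity $|\sigma|$, and $\sigma$ to each $e\in\sigma$ with capacity 1. Join $e$ to $z$ with capacity equal to the number of sets containing $e$. When the edges are directed from $y$ towards $z$, the capacities form a flow, say of value $f$. Put $r_{yz}=f$ and $s_{ez}=1$ for all $e$.

Let $X$ avoid $z$. If $y\notin X$, then $p(X)\le0$ because the network is connected. If $y\in X$, then $d(X)$ equals $f$ plus twice the capacity directed into $X$. So $p(X)>0$ exactly when $X$ contains an element and no edge is directed into $X$, and in that case $p(X)=1$. The minimal such sets are $\{y,e\}\cup\{\sigma:e\in\sigma\}$.

Give cost 1 to the pairs $(\sigma,z)$. Give every other pair a cost equal to the number of sets, so that using it is no better than taking the trivial cover. A solution using only pairs $(\sigma,z)$ is feasible exactly when these sets form a cover. ■

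By [4], approximating this version within $o(\log n)$ is NP-hard. From now on all costs are equal.

## 5. Transversals of Extreme Sets

A *transversal* of a family $\mathcal F$ is a node set meeting all its members. Let $\tau(\mathcal F)$ be the least size of one. We show that a family of extreme sets with few disjoint members has a small transversal. The proof removes terminals inductively, and for this we need an approximate form of Lemma 1(ii). Capacities in this section may be any non-negative reals.

For $T\subseteq X$, call the pair $(X,T)$ *$\varepsilon$-linked* if
$$d(U)\ge d(X)-\varepsilon\qquad\text{whenever }T\subseteq U\subseteq X.$$
The nodes of $T$ are its terminals. For $T=\varnothing$ the condition says that $d(X)\le\varepsilon$. Two pairs $(X,T)$ and $(X',T')$ are *independent* if $T\cap X'=T'\cap X=\varnothing$. A node *lies in* a pair if it lies in its set $X$, and transversals are understood accordingly.

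For $\varphi>0$, a node set is *$\varphi$-connected* if no cut of capacity less than $\varphi$ splits it. The maximal $\varphi$-connected sets partition $N$. We call them *$\varphi$-classes*. We shall often use that the cut of a union or intersection of sets has capacity at most the sum of their cut capacities.

**Lemma 6** *(i) If $(X,T)$ is $\varepsilon$-linked and $Q\subseteq N$, then $(X-Q,T-Q)$ is $(\varepsilon+2d(Q))$-linked.*

*(ii) If $(X_i,T_i)$, $i=1,2,3$, are pairwise independent and $\varepsilon$-linked, then $d(X_1\cap X_2\cap X_3)\le3\varepsilon$.*

**Proof.** (i) Put $A=X-Q$ and $B=X\cap Q$, and let $T-Q\subseteq U\subseteq A$. Then
$$d(U)+d(B)\ge d(U\cup B)\ge d(X)-\varepsilon=d(A)+d(B)-2d(A,B)-\varepsilon .$$
Since $d(A,B)\le d(Q)$, the assertion follows.

(ii) Let $P_i$ be the set of nodes lying in $X_i$ and in neither of the other two sets. We use the well-known inequality (see [15])
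$$\sum_i d(X_i)\ge\sum_i d(P_i)+d(X_1\cap X_2\cap X_3).$$
It can be checked edge by edge: changing one of the three memberships of a node changes its membership in exactly one of the four sets on the right. As $T_i\subseteq P_i$, we have $d(P_i)\ge d(X_i)-\varepsilon$. ■

We need the following case of the $(p,q)$-theorem of Matoušek [16]. Let $\mathcal U$ be a finite family of non-empty sets such that, for every $m\geq 1$, any $m$ members divide the ground set into at most $2Cm$ non-empty Venn cells. If $\mathcal U$ has no $b$ pairwise disjoint members, then $\tau(\mathcal U)$ is bounded in terms of $C$ and $b$. (The theorem is stated for the finite subfamilies of one set system with $o(m^2)$ cells. For a uniform bound, apply it to the disjoint union of all the finite systems just described.) The use of VC-dimension for cuts of small capacity goes back to Kleinberg [14].

In what follows, a *list* may contain repeated entries.

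**Lemma 7** *Let $W$ be $\varphi$-connected, let $C,b\geq 1$ be integers, and let $\mathcal U$ be a family of sets $U$ with $d(U)\le C\varphi$. Then either $\tau(\mathcal U)$ is bounded in terms of $C$ and $b$, or there is a list of $b$ members such that no node of $W$ lies in two entries.*

**Proof.** If some member misses $W$, list it $b$ times. Otherwise consider the Venn cells in $N$ of any $m$ members. Their cut capacities add up to at most $2Cm\varphi$. If more than one cell meets $W$, each such cell has cut capacity at least $\varphi$. So at most $2Cm$ cells meet $W$. Apply Matoušek's theorem to the sets $U\cap W$. ■

**Theorem 8** *For all integers $k\ge0$, $C\ge1$ and $a\ge0$ there is a number $K(k,C,a)$ with the following property. Let $\theta>0$, and let $\mathcal F$ be a family of $C\theta$-linked pairs, each with at least one and at most $k$ terminals. Suppose that the set of all their terminals is $\theta$-connected, and that $\mathcal F$ has no $a+1$ pairwise independent members. Then $\tau(\mathcal F)\le K(k,C,a)$.*

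**Proof.** If $k=0$ or $a=0$, the family is empty. We use induction on $k$ and, for fixed $k$, on $a$. We first draw a consequence of the theorem for $k-1$.

*Claim. Let $W$ be $\varphi$-connected, and let $C',b\ge1$ be integers. Let $\mathcal G$ be a family of $C'\varphi$-linked pairs $(X,T)$ with $T\subseteq W$ and $0\le|T|\le k-1$. Then one of the following holds.*

*(a) $\tau(\mathcal G)$ is bounded in terms of $k$, $C'$ and $b$.*

*(b) There is a non-empty list of at most $8b^2$ members of $\mathcal G$ such that each node of $W$ lies in at most a fraction $1/b$ of the entries.*

For the members with $T=\varnothing$, Lemma 7 gives either (b) or a bounded transversal. So assume that all members have terminals.

For each subfamily $\mathcal I$ of $4b$ pairwise independent members, let $U(\mathcal I)$ be the set of nodes lying in at least three of them. By Lemma 6(ii),
$$d(U(\mathcal I))\le3\binom{4b}3C'\varphi .$$
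Apply Lemma 7 to the sets $U(\mathcal I)$, with $2b$ in place of $b$.

Suppose it gives a list $U(\mathcal I_1),\dots,U(\mathcal I_{2b})$. Concatenating the $\mathcal I_j$ gives a list of $8b^2$ members of $\mathcal G$. A node of $W$ lies in at most $4b+2(2b-1)<8b$ entries, so (b) holds.

Otherwise a bounded set $Z$ meets every $U(\mathcal I)$. The members missed by $Z$ then include no $4b$ pairwise independent ones. They have a transversal of size at most $K(k-1,C',4b-1)$, so (a) holds. This proves the Claim.

From now on, "bounded" means bounded in terms of $k$, $C$ and $a$. For $W\subseteq N$, let $\mathcal F[W]$ consist of the members whose terminals all lie in $W$.

*Part 1. There is a bounded $K_1\ge1$ such that, for every $\varphi\ge\theta$ and every $\varphi$-class $W$,*
$$\tau(\mathcal F[W])\le K_1\quad\text{or}\quad\tau(\mathcal F-\mathcal F[W])\le K_1. \tag{1}$$

Let $(X,T)\in\mathcal F-\mathcal F[W]$. Each node of $T-W$ lies in a set disjoint from $W$ whose cut capacity is less than $\varphi$. Remove the union of these sets from $X$. By Lemma 6(i), this leaves a $(C+2k)\varphi$-linked pair $(X',T\cap W)$. It has at most $k-1$ terminals, and $X'\cap W=X\cap W$.

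Apply the Claim to these pairs with $b=k+1$. If (a) holds, then $\tau(\mathcal F-\mathcal F[W])$ is bounded. If (b) holds, replace each entry of the list by a member of $\mathcal F$ from which it came.

A member of $\mathcal F[W]$ has at most $k$ terminals, all in $W$, so some entry contains none of them. Hence the member either contains a terminal of some entry or is independent of some entry. The members independent of one fixed entry include no $a$ pairwise independent ones. Therefore
$$\tau(\mathcal F[W])\le8(k+1)^2\big(k+K(k,C,a-1)\big),$$
which proves (1).

*Part 2. Choice of a class and of a measure on it.*

We may assume $\tau(\mathcal F)>K_1$. Choose the largest $\varphi\in\{\theta,2\theta,4\theta,\dots\}$ for which some $\varphi$-class $W$ has $\tau(\mathcal F[W])>K_1$. The value $\theta$ qualifies. Large values do not, since their classes are single nodes.

By (1), it remains to bound $\tau(\mathcal F[W])$. Call the $2\varphi$-classes inside $W$ *clusters*. Every cluster $J$ has $\tau(\mathcal F[J])\le K_1$.

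The next argument is the minimax step of Alon and Kleitman [2]; compare also [8]. Draw two members independently from any probability distribution on $\mathcal F[W]$. By the Motzkin–Straus theorem [17], two such draws from a graph with independence number at most $a$ are equal or adjacent with probability at least $1/a$. So, with at least this probability, one of our two members contains a terminal of the other.

By symmetry and averaging, some node of $W$ lies in a random member with probability at least $\delta=1/(2ka)$. As this holds for every distribution, the minimax theorem gives a probability measure $\pi$ on $W$ with
$$\pi(X)\ge\delta\qquad\forall\,(X,T)\in\mathcal F[W].$$

*Part 3. Removing a terminal.*

Put $q=2/\delta=4ka$. Call a cluster *ordinary* if it is contained in a set $Q$ with $\pi(Q)\le\delta/2$ and $d(Q)\le2q\varphi$.

Among any $q$ clusters, one is ordinary. Indeed, separate each two of them by a cut of capacity less than $2\varphi$. For each cluster, intersect the sides containing it of the $q-1$ cuts chosen for it. The resulting $q$ sets are disjoint and have cut capacity at most $2q\varphi$, and one of them has measure at most $1/q$.

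So fewer than $q$ clusters $J$ fail to be ordinary. Their families $\mathcal F[J]$ together have a transversal of size at most $qK_1$. Let $(X,T)$ be any other member of $\mathcal F[W]$.

*Case (i): $T$ lies in an ordinary cluster.* With $Q$ as in the definition, replace the member by $(X-Q,\varnothing)$.

*Case (ii): $T$ meets two clusters.* Choose a set $Q$ that splits $T$ and has $d(Q)<2\varphi$. Replace the member by whichever of $(X-Q,T-Q)$ and $(X\cap Q,T\cap Q)$ has the larger measure.

In both cases the new pair has at most $k-1$ terminals, and its set is a subset of $X$ of measure at least $\delta/2$. By Lemma 6(i) it is $(C+4q)\varphi$-linked.

Apply the Claim to the new pairs with $b=q+1$. In a list as in (b), the average measure of an entry would be at most $1/b<\delta/2$, which is impossible. So (a) holds, and $\tau(\mathcal F[W])$ is bounded. ■

**Corollary 9** *A family of $p$-extreme sets with no $a+1$ pairwise disjoint members has a transversal of size at most $K(k,1,a)$.*

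**Proof.** Add capacity $\theta=1/n^2$ between every two nodes. Then $N$ is $\theta$-connected, and each cut grows by less than 1. By Lemma 1(ii), the pairs $(X,T(X))$ are 0-linked in the new network. By Lemma 1(iii), independent pairs have disjoint sets. Apply Theorem 8. ■

## 6. Algorithm for a Single Deficiency Threshold

Fix $k$, and put
$$\eta=\frac1{8k^2},\qquad F=K(k,1,\eta^{-2}),\qquad C_1=\frac{F+k}{\eta^2}.$$
For $Z\subseteq N$, let $g^Z(X)=g(X)-\Delta|X\cap Z|$. This residual function agrees with $g$ on the sets missing $Z$, and is non-positive on all other sets.

The input to the next algorithm is a residual function $g$ and a rational $D>0$. Its output is a transversal of the sets $X$ with $g(X)>D$. It first disposes of the sets with much larger values, and then takes the family $\mathcal P$ of Lemma 2. For each $X\in\mathcal P$, it selects a bounded number of nodes that meet all sets depending substantially on the weight inside $X$. This reduces $L(g)$ by a constant fraction, at the price of a small change in the threshold.

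**Algorithm 1** (input $g$, $D$)

**Step 0:** If $L(g)\le D$, output $\varnothing$ and stop.

**Step 1:** Let $Z_1$ be the output of Algorithm 1 for $(g,D/\eta)$. Set $g_1=g^{Z_1}-\eta D$.

**Step 2:** Apply Lemma 2 to $g_1$ to obtain $\mu$ and $\mathcal P$.

**Step 3:** For each $X\in\mathcal P$, define $g_X(Y)=g_1(Y)-\mu(Y-X)-\eta D$. Find by enumeration a set $Z_X$ of at most $F$ nodes that meets every $Y$ with $g_X(Y)>0$. Set $Z_2=\bigcup_{X\in\mathcal P}(Z_X\cup T(X))$.

**Step 4:** Set $g_2=g_1^{Z_2}-\eta D$. Let $Z_3$ be the output of Algorithm 1 for $(g_2,(1-2\eta)D)$. Output $Z_1\cup Z_2\cup Z_3$ and stop.

**Theorem 10** *Algorithm 1 outputs a set of at most $C_1L(g)/D$ nodes that meets every $X$ with $g(X)>D$. For fixed $k$, its running time is polynomial in the input size and in $L(g)/D$.*

**Proof.** Call $s=L(g)/D$ the *size* of a call. If $s\le1$, then $g(X)\le L(g)\le D$ for all $X$, and the output is correct. Let $s>1$. We shall see that both recursive calls have size at most $(1-\eta)s$, so by induction we may assume that they are correct. The first has size $\eta s$, and it ensures that $g_1\le D/\eta$.

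Every $X\in\mathcal P$ has $g_1(X)>0$, and hence $g(X)>\eta D$. These sets are disjoint, so
$$|\mathcal P|\le s/\eta. \tag{2}$$

We check that Step 3 can be carried out. If $g_X(Y)>0$, then
$$\mu(Y\cap X)\ge g_1(Y)-\mu(Y-X)>\eta D.$$
Since $\mu(X)=g_1(X)\le D/\eta$, at most $\eta^{-2}$ such sets $Y$ are pairwise disjoint. So $Z_X$ exists, by Lemma 1(i) and Corollary 9. A candidate $Z$ is tested by deciding whether $g_X^Z$ takes a positive value.

Next we show that
$$L(g_2)\le(1-4\eta)L(g). \tag{3}$$
Obtain $\mu'$ from $\mu$ by multiplying its values on $\bigcup\mathcal P$ by $1-1/k$. By Lemma 2,
$$\mu'(N)\le\Big(1-\frac1{2k^2}\Big)L(g_1)\le(1-4\eta)L(g).$$

Let $Y$ be $g_2$-extreme. Then $Y$ misses $Z_2$, so it contains no terminal of a member of $\mathcal P$. By Lemma 1(iii), each member of $\mathcal P$ that meets $Y$ contains a terminal of $Y$. There are therefore at most $k$ such members $X$. For each of them $g_X(Y)\le0$, that is,
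$$\mu(Y\cap X)\le\mu(Y)-g_2(Y).$$
The right-hand side is non-negative, since $\mu(Y)\ge g_1(Y)$. Consequently
$$\mu'(Y)=\mu(Y)-\frac1k\sum_{X\in\mathcal P}\mu(Y\cap X)\ge g_2(Y).$$
This proves (3).

The second call thus has size at most $s(1-4\eta)/(1-2\eta)\le(1-2\eta)s$. If $g(X)>D$ and $X$ misses $Z_1\cup Z_2$, then $g_2(X)>(1-2\eta)D$, so $X$ meets $Z_3$. The output is therefore correct.

The sizes of the two recursive calls add up to at most $(1-\eta)s$. Hence the sizes of all calls in the recursion add up to at most $s/\eta$. By (2), the output has at most $(F+k)s/\eta^2$ nodes. At most $s/\eta$ calls pass Step 0, and the depth of the recursion is $O(\log s)$. This gives the bound on the running time. ■

## 7. The General Case

Call a power of 2 in $[1,\Delta]$ a *scale*. Using Algorithm 1 once for each scale would lose a factor of order $\log\Delta$. To avoid this, the next algorithm builds an integer vector $m$ on $N$ in stages, from small scales to large ones.

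Each stage examines all the remaining scales and selects one disjoint family that accounts for the cost of the whole stage. It places weight on the terminals of that family. This prevents later stages from being charged to the same part of the lower bound.

**Algorithm 2**

**Step 0:** Set $m=0$ and $D_{\min}=1$.

**Step 1:** If $D_{\min}>\Delta$, go to Step 4. Otherwise set $g=p-m$ and $Z=\varnothing$.

**Step 2:** For each scale $D\ge D_{\min}$, in decreasing order, do the following. Set $g_D=g^Z-D/2$. Let $\mathcal P_D$ be the family given by Lemma 2 for $g_D$, and let $Z_D$ be the output of Algorithm 1 for $(g_D,D/4)$. Add $Z_D$ to $Z$.

**Step 3:** Choose a scale $D^*\ge D_{\min}$ maximizing $|\mathcal P_D|\sqrt D$. For each scale $D\geq D_{\min}$, increase $m$ by $\min\{D,D^*\}$ at every node of $Z_D$. Also increase $m$ by $D^*$ at every terminal of every member of $\mathcal P_{D^*}$. Set $D_{\min}=2D^*$ and go to Step 1.

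**Step 4:** Choose any node $z$. Set $x((v,z))=4m(v)$ for all $v\ne z$, and $x=0$ on all other pairs. Output $x$ and stop.

**Theorem 11** *For every fixed $k$ there is a constant $\gamma_k$ such that Algorithm 2 finds, in polynomial time, a feasible integer solution of $k$-AAP of value at most $\gamma_k\cdot LB$. Hence*
$$LB\le OPT_c\le OPT\le\gamma_k\cdot LB .$$
*In particular, 2-INAP has a polynomial $\gamma_2$-approximation algorithm for arbitrary $G$, $R$ and $S$.*

**Proof.** *Cost of a stage.* After scale $D$ is processed in Step 2, $Z$ meets every $X$ with $g(X)\ge D$. Indeed, such a set, if missed before, has $g_D(X)\ge D/2>D/4$ and so meets $Z_D$.

Applying this to scale $2D$ shows that $g_D\le3D/2$. For the largest scale the same inequality follows from $\Delta<2D$. Lemma 2 now gives $L(g_D)\le3kD|\mathcal P_D|$. So the call to Algorithm 1 has size at most $12k|\mathcal P_D|\le12kn$, and
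$$|Z_D|\le12kC_1|\mathcal P_D|\le12kC_1|\mathcal P_{D^*}|\sqrt{D^*/D}.$$
Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the stage increases $m(N)$ by at most
$$(72kC_1+k)\,D^*|\mathcal P_{D^*}|. \tag{4}$$
There are at most $1+\log_2\Delta$ scales and at most as many stages. The running time is therefore polynomial.

*Feasibility.* Every scale $D$ satisfies $D_{\min}\le D\le D^*$ in exactly one stage. In that stage, $m(X)$ grows by at least $D$ for each $X$ with $g(X)\ge D$.

If $p(X)=1$, the first stage thus gives $m(X)\ge1$. If $p(X)\ge2$, choose the scale $D$ with $2D\le p(X)<4D$. At the start of the stage of $D$, either $m(X)\ge D$ or $g(X)\ge D$. In both cases the final vector has $m(X)\ge D$.

So $4m(X)\ge p(X)$ for all $X$. For $z\notin X$, the output adds exactly $4m(X)$ to the cut $(X,N-X)$. It is therefore feasible.

*Total cost.* Let $D_j$ and $\mathcal Q_j$ be the scale $D^*$ and the family $\mathcal P_{D^*}$ of stage $j$. Then $D_{j+1}\ge2D_j$. Let $\mu$ be optimal for $L(p)$, and put $\beta=1/(2k+2)$.

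Taking the stages in order, we allot to each $X\in\mathcal Q_j$ an amount $\beta D_j$ of the weight that $\mu$ places in $X$. The weight of a node may be divided, but no weight is allotted twice. We must show that this is always possible.

Let $Y\in\mathcal Q_l$, and let $m$ be the vector at the start of stage $l$. Since $g_{D_l}(Y)>0$ in that stage,
$$\mu(Y)\ge p(Y)>m(Y)+D_l/2.$$
The other members of $\mathcal Q_l$ are disjoint from $Y$. By Lemma 1(iii), the sets $X\in\mathcal Q_j$ with $j<l$ that meet $Y$ are of two kinds.

(i) $Y$ contains a terminal of $X$. Then $X$ contributed at least $D_j$ to $m(Y)$. These sets together were allotted at most $\beta\,m(Y)$.

(ii) $X$ contains a terminal of $Y$. Each stage has at most $k$ such sets. Together they were allotted at most $\beta k\sum_{j<l}D_j\le\beta kD_l$.

The weight still available in $Y$ is thus at least $(\frac12-\beta k)D_l=\beta D_l$, as required. It follows that
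$$\sum_jD_j|\mathcal Q_j|\le(2k+2)L(p).$$
By (4) and Corollary 3, the output has value at most
$$4m(N)\le16k(2k+2)(72kC_1+k)\cdot LB .$$
This proves the theorem. ■

The number $F$ obtained from Theorem 8 is very large. It enters $\gamma_k$ and, through the enumeration in Algorithm 1, the exponent of the running time. We have not determined the best approximation factor for 2-INAP.
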